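# Strong Stabilizability of Rational Multidimensional Systems Is Decidable

Claude

*Autonomous unpublished manuscript*

## Abstract

The stabilizability of a rational multidimensional plant, in the sense of structural stability, can be read off from its reduced minors. In 1999, Ying gave a necessary condition on these minors for the existence of a *stable* stabilizing controller and left its sufficiency open. In this paper we solve the strong stabilization problem for any number of variables, inputs and outputs, over the real and the complex field. We show that a stable stabilizing controller exists if and only if a continuous one, commuting with conjugation in the real case, exists on the closed polydisc. For plants with algebraic coefficients, we give an algorithm which decides this and computes a controller. It also decides the simultaneous stabilizability of two plants.

Further, we show that Ying's condition is sufficient for all complex plants exactly in at most three variables, and for all real plants only in one variable. For real 2-D plants, except those of rank two with more than two inputs, we identify the missing condition as the vanishing of explicit winding numbers.

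## Keywords

Multidimensional systems, Strong stabilization, Reduced minors, Oka principle, Decidability

## 1. Introduction

The subject of this paper is strong stabilization, that is, feedback stabilization by a controller which is itself stable. We treat rational systems in $d$ variables ($d$-D systems), for which a transfer function is stable if it has no pole in the closed unit polydisc.

For ordinary stabilization the minors of the plant give a complete answer. Over unique factorization domains, Sule [18] characterized stabilizability by the coprimeness of the reduced minors, and Lin [9] obtained the multidimensional form of this criterion. Mori [12] extended it to causal plants over commutative rings, where it becomes the projectivity of the full-size minor ideal. His proof rests on a local-global principle. Strong stabilization has no such principle. Every stabilizable plant is stabilized near each point by a constant controller, so the whole difficulty is global.

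For $d=1$ the problem was solved by the parity interlacing property of Youla, Bongiorno and Lu [24]. For $d\ge2$, Shankar [14] found a topological obstruction for scalar plants, and Ying [21] gave necessary and sufficient conditions in that case. Ying, Xu and Lin [23] showed how to test them. Ying [22] then obtained a necessary condition for multi-input multi-output plants. He proved it sufficient for plants with a single input or a single output, and left the general case open. Lin, Ying and Xu [10] gave sufficient conditions for special classes. To our knowledge, neither a general criterion nor a decision procedure has been available, even for 2-D plants with two inputs and two outputs.

Quantifier elimination alone does not settle the problem. It tests controllers of a fixed degree, and already for $d=1$ the required degree is not bounded in terms of the degree of the plant [16].

We have three objectives. The first is to reduce strong stabilizability to the existence of a continuous controller (Theorem 4.1). The second, which is the main one, is to decide strong stabilizability for all plants with algebraic coefficients (Theorem 5.1). The third is to determine the dimensions in which Ying's condition suffices (Theorem 6.2) and to supplement it for real 2-D plants (Theorem 6.3).

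The first step uses the Oka principle of Gromov [6, 7] and Cartan's gluing method. A reduction of this kind for unimodular rows over Banach algebras is due to Corach and Suárez [4]. It does not by itself give an algorithm, because the extension problem for continuous maps is undecidable [3]. Manin [11] proved that problem decidable for simply connected rational H-spaces, but showed that the corresponding lifting problem can be undecidable. In our situation the homotopy type of the fiber also jumps with the rank of the numerator. What makes an algorithm possible is that a group acts simply transitively on the solutions, and generators of its group of components can be computed cell by cell.

Section 2 fixes the notation and Section 3 recalls the previous results. Sections 4, 5 and 6 treat the three objectives in turn.

## 2. Preliminaries

### 2.1. Notations

**Rings.** The field $\mathbb K$ is $\mathbb R$ (the *real case*) or $\mathbb C$ (the *complex case*). Let $X\subset\mathbb C^d$ be the closed unit polydisc and $\mathcal F=\mathbb K(z_1,\dots,z_d)$. The ring of stable transfer functions is
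$$\mathcal A=\{p/q \mid p,q\in\mathbb K[z_1,\dots,z_d],\ q\text{ has no zero in }X\}.$$
Its units are its elements without zeros in $X$.

**Matrices.** We write $E_m$ or $E$ for the identity matrix. Let $\mathcal I$ be the family of $m$-element subsets of $\{1,\dots,m+n\}$. For $I\in\mathcal I$, the $m\times(m+n)$ matrix $\Delta_I$ selects the rows indexed by $I$. Given $N$ of size $n\times m$ and $D$ of size $m\times m$, we put $T=[N^t\ D^t]^t$ and $t_I=\det(\Delta_IT)$.

**Symmetry.** For a matrix function $f$ put $f^*(z)=\overline{f(\bar z)}$, without transposition. We call $f$ *symmetric* if $f^*=f$. For a set $Y$ put $Y^*=\{\bar z\mid z\in Y\}$. Let
$$L_j=\{z\in X\mid z_1,\dots,z_j\in\mathbb R\},$$
so that $L_0=X$ and $L_d=[-1,1]^d$. Since $X$ is convex, every unit of $\mathcal A$ equals $\pm e^{\ell}$ on $X$, where $\ell$ is continuous, and symmetric in the real case.

**Topology.** The closed unit ball of $\mathbb R^k$ and its boundary are $\mathbb B^k$ and $\mathbb S^{k-1}$. For a connected Lie group $G$, free homotopy classes of maps $\mathbb S^k\to G$ are identified with $\pi_k(G)$. Pointwise multiplication of maps induces the addition in $\pi_k(G)$.

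### 2.2. Strong Stabilization Problem

A *plant* with $m$ inputs and $n$ outputs is a matrix $P\in\mathcal F^{n\times m}$. Its *rank* is its rank over $\mathcal F$. No causality assumption on plants is needed, and stable controllers are automatically causal.

**Definition 2.1.** A controller $C\in\mathcal F^{m\times n}$ *stabilizes* $P$ if $\det(E_n+PC)\ne0$ and
$$H(P,C)=\begin{bmatrix}(E_n+PC)^{-1}&-P(E_m+CP)^{-1}\\ C(E_n+PC)^{-1}&(E_m+CP)^{-1}\end{bmatrix}$$
is over $\mathcal A$. The plant is *strongly stabilizable* if it is stabilized by some $C\in\mathcal A^{m\times n}$.

If $P=ND^{-1}$, the idempotent matrix
$$\Pi(P,C)=T(D+CN)^{-1}[\,C\ \ E_m\,]\tag{2.1}$$
has the blocks $E_n-H_{11}$, $-H_{12}$, $H_{21}$ and $H_{22}$. Hence $C$ stabilizes $P$ if and only if $\Pi(P,C)$ is defined and is over $\mathcal A$.

**Definition 2.2.** A *coprime pair* is a pair $(N,D)$ of polynomial matrices over $\mathbb K$ such that $T(z)$ has rank $m$ for every $z\in X$. We allow $\det D=0$. The pair is *reducible* if $D+CN$ is invertible over $\mathcal A$ for some $C\in\mathcal A^{m\times n}$.

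**Remark 2.3.** If $T$ is a constant matrix of rank $m$, then $\det([\,C\ \ E_m\,]T)$ is a nonzero polynomial in $C$. Indeed, the matrices $M[\,C\ \ E_m\,]$ with $M$ invertible are dense. This polynomial has degree at most one in each entry of $C$, so it is nonzero at some $C\in\{0,1\}^{m\times n}$.

## 3. Previous Results

### 3.1. Stabilizability in terms of Reduced Minors

Write $P=ND^{-1}$ with polynomial $N$ and $D$. The *reduced minors* $a_I$ are the minors $t_I$ divided by their greatest common divisor. Up to a common constant, they depend only on $P$.

In the next result, the equivalence of (i) and (ii) is due to Sule and Lin [9, 18], and (iii) to Quadrat [13]. We include a short proof which covers both fields and all plants.

**Proposition 3.1.** *The following are equivalent:*

1. *(i) $P$ is stabilizable.*
2. *(ii) The reduced minors of $P$ have no common zero in $X$.*
3. *(iii) There is a square polynomial matrix $S$, invertible over $\mathcal A$, whose last $m$ columns $[N^t\ D^t]^t$ satisfy $P=ND^{-1}$.*

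*Proof.* Clearly (iii) implies (ii). Given (iii), Remark 2.3 provides a constant $R$ such that $F=[\,R\ \ E_m\,]S^{-1}=[\,\tilde N_c\ \ \tilde D_c\,]$ has $\det\tilde D_c(0)\ne0$. For $C=\tilde D_c^{-1}\tilde N_c$ we have $\Pi(P,C)=TF$, which gives (i).

Now take any polynomial fraction of $P$. Each of (i) and (ii) gives an idempotent $\Pi$ over $\mathcal A$ with the same column space over $\mathcal F$ as $T$. Under (i), use (2.1). Under (ii), the equation $\sum x_Ia_I=1$ has a holomorphic solution near $X$ by Cartan's theorem, and we may take it symmetric in the real case. Passing to Taylor polynomials and dividing by a unit, we get a solution in $\mathcal A$. By Cramer's rule,
$$\Pi=\sum_{a_I\ne0}x_Ia_I\,T(\Delta_IT)^{-1}\Delta_I$$
is over $\mathcal A$. It satisfies $\Pi T=T$ and so has the required properties.

Put $\Pi_t(z)=\Pi(tz)$ for $0\le t\le1$. If $t'$ is close to $t$, then $\Pi_{t'}\Pi_t+(E-\Pi_{t'})(E-\Pi_t)$ is invertible over $\mathcal A$ and conjugates $\Pi_t$ to $\Pi_{t'}$. So $\Pi$ is conjugate to a constant matrix, and $\Pi=S\operatorname{diag}(0,E_m)S^{-1}$. Clearing the denominators of $S$ gives (iii). ∎

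A stabilizable plant will always be written with a coprime pair as in (iii). Then $T$ is left invertible over $\mathcal A$, and the $t_I$ equal the $a_I$ up to a common unit. From (2.1) we obtain the following.

**Corollary 3.2.** *A matrix $C\in\mathcal A^{m\times n}$ stabilizes such a plant if and only if $\det(D+CN)$ has no zero in $X$. In particular, $P$ is strongly stabilizable if and only if $(N,D)$ is reducible.*

### 3.2. Ying's Condition

Let $P$ be stabilizable. Let $Z$ be the set of common zeros in $X$ of the minors $t_I$ with $I\ne\{n+1,\dots,n+m\}$. The remaining minor $\det D$ has no zero in $Z$. Up to sign, the entries of $N\operatorname{adj}D$ are among the minors defining $Z$. Therefore
$$Z=\{z\in X\mid N(z)=0\},$$
which is the set of blocking zeros. For $\varepsilon=\pm1$ consider the condition

> $(\mathrm Y_\varepsilon)$ On $Z$ we have $\det D=\varepsilon e^{\ell}$, where $\ell$ is continuous, and symmetric in the real case.

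We say that $P$ satisfies *Ying's condition* if it is stabilizable and $(\mathrm Y_\varepsilon)$ holds for some $\varepsilon$. This is the condition of [22] written with logarithms. It is necessary for strong stabilizability, because the unit $\det(D+CN)$ equals $\det D$ on $Z$. For real 1-D plants it is the parity interlacing property.

## 4. Strong Stabilizability in terms of Continuous Controllers

Our first result is the following.

**Theorem 4.1.** *For a plant $P\in\mathcal F^{n\times m}$ the following are equivalent:*

1. *(i) $P$ is strongly stabilizable.*
2. *(ii) There is a continuous $C:X\to\mathbb C^{m\times n}$, symmetric in the real case, such that*
$$\sum_{I\in\mathcal I}a_I(z)\det\big([\,C(z)\ \ E_m\,]\Delta_I^t\big)\ne0\qquad(z\in X).$$
3. *(iii) $P$ is stabilized by a polynomial matrix with coefficients in $\mathbb K\cap\mathbb Q(\mathrm i)$.*

We first introduce a group action which is used throughout the paper. We then prove the corresponding statement for coprime pairs.

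### 4.1. A Group Acting on the Controllers

Fix a coprime pair $(N,D)$ and put
$$\Omega_z=\{C\in\mathbb C^{m\times n}\mid\det(D(z)+CN(z))\ne0\},$$
$$\Gamma_z=\{R\in\mathbb C^{m\times n}\mid\det(E+RN(z))\ne0\}.$$
A *section* over a set $Y$ is a continuous map $s$ on $Y$ with $s(z)\in\Omega_z$. Suppressing $z$, define
$$R\diamond R'=R+R'+RNR',\qquad C\diamond R=C+(D+CN)R$$
for $R,R'\in\Gamma_z$ and $C\in\Omega_z$. The first operation is a form of the circle composition of ring theory. For related group laws on controllers, see [19]. Direct calculation gives
$$D+(C\diamond R)N=(D+CN)(E+RN),\qquad (C\diamond R)\diamond R'=C\diamond(R\diamond R').$$
Thus $\Gamma_z$ is a group with identity $0$, in which the inverse of $R$ is $-(E+RN)^{-1}R$. It acts simply transitively on $\Omega_z$, since $C\diamond R=C'$ has the unique solution $R=(D+CN)^{-1}(C'-C)$.

### 4.2. From Continuous to Polynomial Sections

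We use the following case of Gromov's theorem [7], proved in [6, Theorem 1.5].

**Theorem 4.2.** *Let $W$ be an open polydisc, and let $\Omega\subset W\times\mathbb C^p$ be open with nonempty fibers $\Omega_z$. Suppose that $\sigma:\Omega\times\mathbb C^p\to\mathbb C^p$ is holomorphic, that $\sigma(z,C,R)\in\Omega_z$ and $\sigma(z,C,0)=C$, and that the derivative of $\sigma$ in $R$ at $R=0$ is everywhere invertible. Let $s$ be a continuous section which is holomorphic near a compact convex set $K\subset W$, possibly empty. Then for every $\eta>0$ there is a homotopy of sections $s_t$ over $W$ such that $s_0=s$, $s_1$ is holomorphic, and $\|s_t-s\|<\eta$ on $K$.*

For our sets $\Omega_z$ we take
$$\sigma(z,C,R)=C\diamond\sum_{k\ge1}\frac{R(NR)^{k-1}}{k!}.$$
Then $D+\sigma N=(D+CN)e^{RN}$, and the derivative at $R=0$ is $R\mapsto(D+CN)R$. So the hypotheses on $\sigma$ hold.

**Proposition 4.3.** *Suppose that a coprime pair has a section over $X$, symmetric in the real case. Then it has a polynomial section over $X$ with coefficients in $\mathbb K\cap\mathbb Q(\mathrm i)$. In particular, it is reducible.*

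*Proof.* Extend the given section $s$ continuously to $\mathbb C^d$, and in the real case replace it by $(s+s^*)/2$. It is then a section over an open polydisc $W\supset X$ centered at $0$. It suffices to find a holomorphic section near $X$, symmetric in the real case, because we can then truncate and round its Taylor series. In the complex case Theorem 4.2 provides one.

In the real case we prove the following for $j=d,d-1,\dots,0$:

> $(*_j)$ There is a symmetric section over $W$ which is holomorphic near $L_j$.

To prove $(*_j)$, it is enough to find a homotopy $h_t$ of symmetric sections over a neighborhood of $L_j$, where $h_0$ is the restriction of a symmetric section $s$ over $W$ and $h_1$ is holomorphic. Indeed, let $\kappa$ be a conjugation invariant cutoff function, compactly supported in that neighborhood and equal to $1$ near $L_j$. Then $z\mapsto h_{\kappa(z)}(z)$, extended by $s$, is as required.

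For $j=d$, approximate $s$ on $[-1,1]^d$ by a real polynomial matrix and use the linear homotopy.

Now let $j\ge1$ and let $s$ satisfy $(*_j)$. Put
$$W'=\{z\mid |z_i|<1+\delta\text{ for all }i,\ \ |\operatorname{Im}z_i|<\delta\text{ for }i<j\},$$
$$W^{\pm}=\{z\in W'\mid\pm\operatorname{Im}z_j>-\delta\},\qquad W^0=W^+\cap W^-.$$
Fix $\delta>0$ so small that the closure of $W'$ lies in $W$ and $s$ is holomorphic near the closure $K$ of $W^0$. Let $\psi$ be a smooth function of $\operatorname{Im}z_j$ with values in $[0,1]$, equal to $1$ for $\operatorname{Im}z_j\ge\delta/2$, and satisfying $\psi(\bar z)=1-\psi(z)$.

*Step 1.* Let $H^\infty$ denote bounded holomorphic $m\times n$ matrix functions. We claim that the bounded real linear map
$$\Lambda:H^\infty(W^+)\times\{\beta\in H^\infty(W^0)\mid\beta^*=\beta\}\to H^\infty(W^0),\qquad\Lambda(\alpha,\beta)=\alpha-\beta,$$
is onto. Given $f\in H^\infty(W^0)$, let $v$ be the Cauchy transform of $f\,\partial\psi/\partial\bar z_j$ in the variable $z_j$ over the disc $|z_j|<1+\delta$. It is bounded on $W'$, holomorphic in the other variables, and satisfies $\partial v/\partial\bar z_j=f\,\partial\psi/\partial\bar z_j$. Hence
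$$f_+=(1-\psi)f+v\in H^\infty(W^+),\qquad f_-=\psi f-v\in H^\infty(W^-).$$
We have $f=\Lambda(f_+-f_-^*,\,-f_--f_-^*)$, which proves the claim.

*Step 2.* Apply Theorem 4.2 to $s$ and $K$ with a small $\eta$. On $W^0$ we have $s_1=s\diamond\gamma$, where $\gamma\in H^\infty(W^0)$ and $\|\gamma\|=O(\eta)$. By the open mapping theorem and successive approximation, the linear equation
$$\Lambda(\alpha,\beta)+\gamma N\alpha=-\gamma$$
has a solution with $\|\alpha\|=O(\eta)$. This equation says that $\gamma\diamond\alpha=\beta$. So $s_1\diamond\alpha$ is a holomorphic section over $W^+$, and its restriction $s\diamond\beta$ to $W^0$ is symmetric.

*Step 3.* Let $g_t$ be the homotopy of sections over $W^+$ which runs first through $s_t$ and then through $s_1\diamond(t\alpha)$. On $W^0$ it stays within $O(\eta)$ of $s$. Put
$$h_t=\psi g_t+(1-\psi)g_t^*\qquad\text{on }W'.$$
This map is symmetric. It equals $g_t$ or $g_t^*$ outside $W^0$, and it is within $O(\eta)$ of $s$ on $W^0$. So it is a section when $\eta$ is small. We have $h_0=s$. Since $g_1=g_1^*$ on $W^0$, the section $h_1$ is holomorphic. As $W'\supset L_{j-1}$, this proves $(*_{j-1})$. ∎

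### 4.3. Proof of Theorem 4.1

Each of the three statements implies that $P$ is stabilizable; for (ii) this follows from Proposition 3.1. By the Binet–Cauchy formula, the sum in (ii) is then $\det(D+CN)$ times a unit. So (i) implies (ii) by Corollary 3.2, and (ii) implies (iii) by Proposition 4.3. Clearly (iii) implies (i). ∎

## 5. Decidability of Strong Stabilizability

We now state the main result.

**Theorem 5.1.** *There is an algorithm with the following property. Given $\mathbb K$, $d$ and a plant $P\in\mathcal F^{n\times m}$ whose coefficients are algebraic numbers, it decides whether $P$ is strongly stabilizable. If so, it returns a polynomial stabilizing controller.*

**Corollary 5.2.** *For two plants of the same size with algebraic coefficients, it is decidable whether they have a common stabilizing controller. If they do, a causal one can be computed.*

We prepare three intermediate results: a decomposition of $X$ into cells, a description of the extensions over one cell, and two computational lemmas.

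In this section, semialgebraic sets and maps are defined over the real algebraic numbers. First-order statements about them are decidable by Tarski's theorem. Moreover, one can compute a semialgebraic triangulation of a compact semialgebraic set compatible with finitely many given semialgebraic subsets [1, Chapter 5].

Fix a coprime pair $(N,D)$, and in the real case a sign $\varepsilon$. In the complex case every section is called *admissible*. In the real case a section is *admissible* if it is symmetric and $\varepsilon\det(D+sN)>0$ at real points. Since $[-1,1]^d$ is connected, every symmetric section over $X$ is admissible for one of the two signs.

For a compact $Y\subset X$, with $Y=Y^*$ in the real case, let $\Omega(Y)$ be the set of admissible sections over $Y$. Let $\Gamma(Y)$ be the same set for the pair $(N,E_m)$ and the sign $+1$. With the uniform norm, $\Gamma(Y)$ is a topological group under $\diamond$. It acts simply transitively on $\Omega(Y)$ whenever that set is nonempty. We write $\pi_0\Gamma(Y)$ for its group of path components.

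### 5.1. Decomposition of the Polydisc

Consider a set on which $N$ has constant rank $r$, a fixed $r\times r$ submatrix of $N$ is invertible, and a section $c$ is given. Let $V$ be the $m\times r$ matrix selecting the columns of that submatrix. Let $V'$ be the $r\times n$ matrix selecting its rows, multiplied on the left by the inverse of the submatrix. Then $V'NV=E_r$ and $NVV'N=N$. Define, pointwise,
$$\rho(R)=E_r+V'NRNV,\qquad \iota(g)=V(g-E_r)V',$$
$$\omega(C)=\rho\big((D+cN)^{-1}(C-c)\big).$$
These maps are affine. Using the two identities for $V$ and $V'$, and $\det(E+AB)=\det(E+BA)$, one obtains
$$\rho(R\diamond R')=\rho(R)\rho(R'),\qquad\iota(gg')=\iota(g)\diamond\iota(g'),\qquad\rho(\iota(g))=g,\tag{5.1}$$
$$\omega(C\diamond R)=\omega(C)\rho(R),\qquad\det(D+CN)=\det(D+cN)\det\omega(C),\tag{5.2}$$
$$\omega\big(C+(D+cN)VhV'\big)=\omega(C)+h.\tag{5.3}$$
For the pair $(N,E_m)$ we take $c=0$, so that $\omega=\rho$. Note that $\rho(R)$ is the matrix of $E_n+NR$ on the image of $N$, in the basis $NV$.

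**Lemma 5.3.** *One can compute a finite increasing chain of compact semialgebraic sets from $\emptyset$ to $X$ with the following properties. Each step $Y\subset Y'$ has the form $Y'=Y\cup e$ in the complex case and $Y'=Y\cup e\cup e^*$ in the real case, where:*

1. *(i) A semialgebraic homeomorphism identifies the closure of the cell $e$ with $\mathbb B^k$. Under it, $e$ is the open ball and the part of the closure lying in $Y$ is $\mathbb S^{k-1}$.*
2. *(ii) In the real case, either $e\subset\mathbb R^d$ or $e\cap e^*=\emptyset$.*
3. *(iii) On $e$ the rank $r$ of $N$ is constant, a fixed $r\times r$ submatrix is invertible, and some $c\in\{0,1\}^{m\times n}$ is a section.*

*Proof.* Triangulate $X$ compatibly with the zero sets of all minors of $N$, the zero sets of $\det(D+cN)$ for $c\in\{0,1\}^{m\times n}$, and the signs of all $\operatorname{Im}z_j$. By Remark 2.3, every open simplex satisfies (iii). In the complex case, add the simplices in order of dimension.

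In the real case, give type $d+1$ to the simplices in $\mathbb R^d$. Give type $j\le d$ to those on which $z_1,\dots,z_{j-1}$ are real and $\operatorname{Im}z_j>0$, and discard the others. Add the simplices, each with its conjugate, by decreasing type and within each type by increasing dimension. The simplices of type greater than $j$ and their conjugates fill $L_j$. A proper face of a simplex of type $j\le d$ lies in $L_j$ or has type $j$ and smaller dimension. Hence (i) and (ii) hold. ∎

In the real case we call a cell $e\subset\mathbb R^d$ a *real cell*, and put $\mathbb K_e=\mathbb R$ and $G=GL_r^+(\mathbb R)$. For all other cells we put $\mathbb K_e=\mathbb C$ and $G=GL_r(\mathbb C)$. The group $G$ is connected, and is trivial if $r=0$.

On a real cell, $\det(D+cN)$ may have sign $-\varepsilon$. If $r\ge1$, we then replace $c$ by $c\diamond\iota(\operatorname{diag}(-1,1,\dots,1))$. If $r=0$, no admissible section exists, and we call the cell *bad*. By (5.2), on a cell which is not bad, the values allowed for an admissible section are exactly
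$$\{C\in\mathbb K_e^{m\times n}\mid\omega(C)\in G\}.\tag{5.4}$$

### 5.2. Extension over a Cell

Fix a step $Y\subset Y'$ whose cell is not bad and has dimension $k\ge1$. Extending an admissible section from $Y$ to $Y'$ means extending it from $\mathbb S^{k-1}$ to $\mathbb B^k$ with values in (5.4). In the real case its values on $e^*$ are then given by symmetry.

Let $s\in\Omega(Y)$. Extend its boundary values to a continuous map $\tilde s:\mathbb B^k\to\mathbb K_e^{m\times n}$, for example by the cone $\tilde s(x)=|x|\,s(x/|x|)$. There is $\theta\in(0,1)$ such that $\tilde s$ takes allowed values for $\theta\le|x|<1$. Define
$$o(s)=\big[\,x\mapsto(\omega\tilde s)(\theta x)\,\big]\in\pi_{k-1}(G).$$
This class does not depend on $\theta$. Nor does it depend on $\tilde s$, since the linear homotopy between two extensions takes allowed values near the boundary. For $\gamma\in\Gamma(Y)$ we define $\partial\gamma\in\pi_{k-1}(G)$ in the same way, using $\rho$.

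Represent an element of $\pi_k(G)$ by a map $g:\mathbb B^k\to G$ equal to $E_r$ near the boundary. Then $\iota(g)$, extended by zero on $Y$ and by symmetry, belongs to $\Gamma(Y')$. By (5.1) this defines a homomorphism $\iota_*:\pi_k(G)\to\pi_0\Gamma(Y')$.

**Proposition 5.4.**

1. *(i) A section $s\in\Omega(Y)$ extends to an element of $\Omega(Y')$ if and only if $o(s)=0$. If it extends and is semialgebraic, a semialgebraic extension can be computed. The same holds for $\Gamma$ and $\partial$.*
2. *(ii) We have $o(s\diamond\gamma)=o(s)+\partial\gamma$ and $\partial(\gamma\diamond\gamma')=\partial\gamma+\partial\gamma'$.*
3. *(iii) The following sequence of groups is exact:*
$$\pi_k(G)\xrightarrow{\ \iota_*\ }\pi_0\Gamma(Y')\longrightarrow\pi_0\Gamma(Y)\xrightarrow{\ \partial\ }\pi_{k-1}(G).$$

*Proof.* (i) If $s$ extends, using the extension as $\tilde s$ shows that $o(s)=0$. Conversely, let $o(s)=0$. Then $\omega\tilde s$ extends from the sphere $|x|=\theta$ to a map $g$ from the ball $|x|\le\theta$ into $G$. On this ball replace $\tilde s$ by
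$$\tilde s+(D+cN)V(g-\omega\tilde s)V'.$$
By (5.3) and (5.4), the result is an admissible extension.

Every continuous extension is a uniform limit of maps
$$|x|\,s(x/|x|)+(1-|x|^2)q(x),\tag{5.5}$$
where $q$ is a polynomial matrix over $\mathbb K_e\cap\mathbb Q(\mathrm i)$. Admissibility is an open condition. So we find an admissible extension by enumerating $q$ and testing (5.5) with Tarski's theorem.

(ii) Use the product of the two extensions, together with (5.1) and (5.2).

(iii) An element of $\Gamma(Y)$ of small norm extends, by the cone, to an element of small norm. That extension lies in the identity component of $\Gamma(Y')$. Elements of small norm generate the identity component of $\Gamma(Y)$. Hence every element of this component extends to the identity component of $\Gamma(Y')$. In particular $\partial$ is defined on $\pi_0\Gamma(Y)$, and exactness there follows from (i).

Clearly the image of $\iota_*$ restricts trivially to $Y$. Conversely, let $\gamma\in\Gamma(Y')$ restrict into the identity component. By what we just showed, we may assume $\gamma|_Y=0$ without changing the class of $\gamma$. Then $\gamma$ is small near $\mathbb S^{k-1}$, and a cutoff deforms it into an element which vanishes there. Along the segment from $\gamma$ to $\iota(\rho\gamma)$ the value of $\rho$ is constant, so the segment lies in $\Gamma(Y')$. Thus $[\gamma]=\iota_*[\rho\gamma]$. ∎

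### 5.3. Computations with Groups

We use the following published result [2, 5]. Given $k\ge2$ and a finite simply connected simplicial complex, one can compute the isomorphism type of its finitely generated group $\pi_k$. One can also compute simplicial maps from triangulated $k$-spheres which represent generators. The certificate of simple connectivity required in [5] can be found by enumeration.

**Lemma 5.5.** *Let $G$ be $GL_r(\mathbb C)$ or $GL_r^+(\mathbb R)$, and let $k\ge1$. One can compute semialgebraic maps $f_1,\dots,f_q:\mathbb S^k\to G$ which generate $\pi_k(G)$, together with a complete finite set of relations. One can also express the class of any continuous semialgebraic map $\mathbb S^k\to G$ in these generators.*

*Proof.* For $k=1$, generators and the isomorphism type are classical. For $k\ge2$, the group is zero or is $\pi_k$ of $SU(r)$ or of $Spin(r)$, the latter with $r\ge3$. These are compact simply connected semialgebraic sets with semialgebraic maps to $G$. Triangulate them and apply the result quoted above. Precompose each generator with a simplicial map of degree $\pm1$ from a subdivided standard sphere, which can be found by enumeration. This gives the $f_l$.

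If a semialgebraic map $\mathbb S^k\to G$ is null-homotopic, a search as in (5.5) confirms this in finite time. So we can enumerate the relations among the $f_l$. We stop when the abelian group they present has the known isomorphism type. The relations are then complete, because a surjection between isomorphic finitely generated abelian groups is injective. To express a map $f$, search for integers $b_l$ and a null-homotopy of $f\prod_l f_l^{-b_l}$. ∎

The groups $\pi_0\Gamma(Y)$ need not be abelian. We handle them with a standard device of computational group theory [15]. Call $(g_1,\dots,g_p)$ a *polycyclic sequence* for a group $H$ if the subgroups $H_l=\langle g_l,\dots,g_p\rangle$ satisfy $H_1=H$ and $H_{l+1}\trianglelefteq H_l$. The point of the next lemma is that no relations among the $g_l$ need to be known.

**Lemma 5.6.** *Let $(g_1,\dots,g_p)$ be a polycyclic sequence for $H$. Let $\partial$ be a homomorphism from $H$ to a finitely presented abelian group, with the values $\partial g_l$ given. Then one can compute words in the $g_l$ which form a polycyclic sequence for $\ker\partial$.*

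*Proof.* By linear algebra over $\mathbb Z$, compute a generator $b_l$ of the group $\{b\in\mathbb Z\mid b\,\partial g_l\in\partial H_{l+1}\}$. Compute also a word $w_l\in H_{l+1}$ such that $h_l=g_l^{b_l}w_l$ lies in $\ker\partial$. An element of $H_l\cap\ker\partial$ has the form $g_l^bw$ with $w\in H_{l+1}$, and then $b\in b_l\mathbb Z$. It therefore differs from a power of $h_l$ by an element of $H_{l+1}\cap\ker\partial$. By descending induction, $H_l\cap\ker\partial=\langle h_l,\dots,h_p\rangle$. Each of these subgroups is normal in the preceding one. ∎

### 5.4. Proof of Theorem 5.1

We first decide whether a coprime pair with algebraic coefficients is reducible. By Proposition 4.3, we must decide whether $\Omega(X)\ne\emptyset$, trying both signs in the real case.

Compute the chain of Lemma 5.3. If there is a bad cell, then $\Omega(X)=\emptyset$. Otherwise we move along the chain and maintain the following data for the current set $Y$:

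- a semialgebraic section $s\in\Omega(Y)$;
- semialgebraic elements $\gamma_1,\dots,\gamma_p\in\Gamma(Y)$ whose classes form a polycyclic sequence for $\pi_0\Gamma(Y)$.

For $Y=\emptyset$ these data are empty. If the next cell is a point, extend $s$ by $c$ and each $\gamma_l$ by $0$. The group of components does not change, since $G$ is connected.

Suppose that the next cell has dimension $k\ge1$. Find a suitable $\theta$ by Tarski's theorem, and compute $o(s)$ and the $\partial\gamma_l$ by Lemma 5.5. For $k=1$ they are zero. Then decide whether the equation
$$o(s)+b_1\,\partial\gamma_1+\dots+b_p\,\partial\gamma_p=0\qquad\text{in }\pi_{k-1}(G)\tag{5.6}$$
has a solution in integers $b_l$.

*If (5.6) has no solution,* we stop. Every element of $\Omega(Y)$ is $s\diamond\gamma$, where the class of $\gamma$ is a word in the classes of the $\gamma_l$. By Proposition 5.4, none of these sections extends to $Y'$. Hence $\Omega(X)=\emptyset$.

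*If (5.6) has a solution,* replace $s$ by $s\diamond\gamma_1^{b_1}\diamond\dots\diamond\gamma_p^{b_p}$, with powers taken in $\Gamma(Y)$. Extend this section to $Y'$ by Proposition 5.4(i). Next compute a polycyclic sequence for $\ker\partial$ by Lemma 5.6, and extend its representatives to $Y'$ in the same way.

Finally, append representatives of $\iota_*[f_1],\dots,\iota_*[f_q]$, where the $f_l$ generate $\pi_k(G)$. To obtain semialgebraic ones, translate $f_l$ so that it sends a base point to $E_r$, compose with a standard map $\mathbb B^k\to\mathbb S^k$ collapsing $\{|x|\ge1/2\}$ to that point, and apply $\iota$. By Proposition 5.4(iii), the image of $\iota_*$ is an abelian normal subgroup of $\pi_0\Gamma(Y')$ with quotient $\ker\partial$. So the new list is a polycyclic sequence for $\pi_0\Gamma(Y')$.

After finitely many steps we have either stopped or obtained an element of $\Omega(X)$. In the second case, enumerate polynomial matrices $C$ over $\mathbb K\cap\mathbb Q(\mathrm i)$ until $\det(D+CN)$ has no zero in $X$. This search ends by Proposition 4.3.

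Now let a plant $P$ be given. Test whether its reduced minors have a common zero in $X$. If they do, $P$ is not stabilizable. Otherwise a matrix $S$ as in Proposition 3.1(iii) exists. For bounded degree, the requirements on $S$ form a first-order condition with algebraic parameters. So $S$ exists with algebraic coefficients and can be found by enumeration. Apply the procedure above to the resulting pair and use Corollary 3.2. ∎

### 5.5. Proof of Corollary 5.2

We follow the reduction of Vidyasagar and Viswanadham [20]. Test first that both plants $P_0$ and $P_1$ are stabilizable. Compute matrices $S_0$ and $S_1$ as above, with last $m$ columns $T_0$ and $T_1$.

If $C$ stabilizes $P_0$, then $F=(D_0+CN_0)^{-1}[\,C\ \ E_m\,]$ is over $\mathcal A$ by (2.1), and $FT_0=E_m$. Thus $F=[\,R\ \ E_m\,]S_0^{-1}$ with $R$ over $\mathcal A$. Conversely, every such $F=[\,\tilde N_c\ \ \tilde D_c\,]$ with $\det\tilde D_c\ne0$ gives a stabilizing controller $C=\tilde D_c^{-1}\tilde N_c$ of $P_0$.

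We have $\Pi(P_1,C)=T_1(FT_1)^{-1}F$, where $T_1$ is left invertible and $F$ is right invertible over $\mathcal A$. So $C$ also stabilizes $P_1$ exactly when $[\,R\ \ E_m\,]S_0^{-1}T_1$ is invertible over $\mathcal A$. This property survives adding a small constant matrix to $R$. By Remark 2.3, such an addition achieves $\det\tilde D_c(0)\ne0$, which also makes $C$ causal.

Hence a common controller exists if and only if the coprime pair formed by the blocks of $(\operatorname{adj}S_0)T_1$ is reducible. Subsection 5.4 decides this and finds $R$. ∎

## 6. Strong Stabilizability in terms of Minors and Winding Numbers

We now turn to explicit criteria. In one variable, a stabilizable plant without blocking zeros is always strongly stabilizable. The following example shows that this fails in several variables.

**Example 6.1.** Take
$$D=\begin{bmatrix}1+2z_1&-2z_2\\2z_2&1+2z_1\end{bmatrix}\qquad\text{or}\qquad D=\begin{bmatrix}1+2z_1&2z_3\\2z_2&1+2z_4\end{bmatrix},$$
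the first in the real case with $d\ge2$ and the second in the complex case with $d\ge4$. Put $f=\det D-1$ and $N=\operatorname{diag}(f,1)$. At each point $N$ or $D$ is invertible, so $P=ND^{-1}$ is stabilizable. It is causal and $Z=\emptyset$, so it satisfies Ying's condition.

Set the unused variables to zero. The polydisc contains the ball on which
$$D=\begin{bmatrix}x&-\bar y\\y&\bar x\end{bmatrix},\qquad x,y\in\mathbb K,\quad|x|^2+|y|^2\le1.$$
On the boundary of this ball $f=0$. If a stable $C$ stabilized $P$, the first column of $D+CN$ would map the ball into $\mathbb K^2\setminus\{0\}$ and equal $(x,y)^t$ on the boundary. This is impossible, since a ball does not retract onto its boundary. So $P$ is not strongly stabilizable.

These are the first dimensions in which Ying's condition can fail to be sufficient.

**Theorem 6.2.** *In the complex case, Ying's condition characterizes the strongly stabilizable plants if and only if $d\le3$. In the real case it does so if and only if $d=1$. For plants of rank at most one, it does so for every $d$ and both fields.*

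Sufficiency for $d=1$ is the theorem of [24], and the last sentence contains the single-input and single-output cases of [22].

Next consider a stabilizable real 2-D plant. Put
$$Q=[-1,1]^2,\qquad Q_1=\{z\in Q\mid\operatorname{rank}N(z)\le1\}.$$
On $Q_1$ the determinant is affine in $C$:
$$\det(D+CN)=\det D+\operatorname{tr}(CN\operatorname{adj}D).\tag{6.1}$$
If $N\operatorname{adj}D$ vanishes at a point of $Q_1$, then $\det D\ne0$ there by (6.1) and Remark 2.3, so the point lies in $Z$. Under $(\mathrm Y_\varepsilon)$ we have $\varepsilon\det D>0$ at such points. By compactness, for all large $\lambda$ the matrix
$$U_\varepsilon=D+\varepsilon\lambda\,(N\operatorname{adj}D)^tN$$
then satisfies $\varepsilon\det U_\varepsilon>0$ on $Q_1$. Fix any such $\lambda$.

The *winding number* of a loop of invertible real $m\times m$ matrices is its homotopy class. It is zero for $m=1$, the winding number of the first column for $m=2$, and an element of $\mathbb Z/2$ for $m\ge3$.

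**Theorem 6.3.** *Let $P$ be a stabilizable real 2-D plant of rank $r_0$. Then (i) and (ii) below are equivalent. If $r_0\ne2$ or $m=2$, they are also equivalent to (iii).*

1. *(i) $P$ is strongly stabilizable.*
2. *(ii) For some $\varepsilon$, condition $(\mathrm Y_\varepsilon)$ holds and there is a continuous $C:Q\to\mathbb R^{m\times n}$ with $\varepsilon\det(D+CN)>0$.*
3. *(iii) For some $\varepsilon$, condition $(\mathrm Y_\varepsilon)$ holds and $U_\varepsilon$ has winding number zero along every closed curve in $Q_1$.*

Strong stabilizability is invariant under transposition. So (iii), applied to $P$ or to $P^t$, covers every plant of full rank. Both theorems will be deduced from one extension lemma.

### 6.1. Sections with Controlled Determinant

Assume $(\mathrm Y_\varepsilon)$. Extend $\ell$ continuously to $X$, symmetrically in the real case, and put $u=\varepsilon e^\ell$. A *$u$-section* is a continuous map $s$ with
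$$\operatorname{Re}\big(\det(D+sN)/u\big)>0.$$
At points of $Z$ this imposes no restriction on $s$.

**Lemma 6.4.**

1. *(i) Let $e$ be a cell of Lemma 5.3, of dimension $k$ and rank $r$. Suppose that $r\le1$, or $k\le1$, or that $\mathbb K_e=\mathbb C$ and $k\le3$. Then every $u$-section on the boundary of $e$ with values in $\mathbb K_e^{m\times n}$ extends to such a $u$-section on the closure of $e$.*
2. *(ii) Let $A\subset B$ be compact semialgebraic subsets of $X$, and let $N$ have constant rank $r\ge1$ on $B\setminus A$. Suppose that $H^k(B,A;M)=0$ for all $k\ge4$ and all abelian groups $M$. Then every $u$-section over $A$ extends to a $u$-section over $B$. No symmetry is imposed here.*

*Proof.* (i) The case $r=0$ is clear. For $r\ge1$ put
$$\omega_u(C)=\operatorname{diag}\big(\det(D+cN)/u,\,1,\dots,1\big)\,\omega(C).$$
This is a surjective affine map with $\det\omega_u(C)=\det(D+CN)/u$. The allowed values form the preimage of
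$$G'=\{g\in\mathbb K_e^{r\times r}\mid\operatorname{Re}\det g>0\}.$$
The argument of Proposition 5.4(i) applies with $\omega_u$ and $G'$. It gives an extension whenever all maps $\mathbb S^{k-1}\to G'$ are null-homotopic. Now $G'$ is homotopy equivalent to $SL_r(\mathbb K_e)$. This space is a point for $r=1$, is always connected, and is 2-connected for $\mathbb K_e=\mathbb C$.

(ii) Triangulate the pair. The section extends to a neighborhood of $A$, and so to a small closed regular neighborhood $A'$. Let $B'$ be the closure of $B\setminus A'$.

The maps $\omega_u$ can be defined near each point of $B'$. They show that the allowed values form a fiber bundle over $B'$ whose fiber is $G'$ times a vector space. By (5.2) and the description of $\rho$ in a basis, two local choices of $\omega_u$ differ by $g\mapsto h_1gh_2$ with $\det(h_1h_2)=1$. Such pairs $(h_1,h_2)$ form a connected set. Hence the homotopy groups of the fibers form constant coefficient systems.

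The obstructions to extending the section [17, Part III] lie in
$$H^{k+1}\big(B',B'\cap A';\pi_k(SL_r(\mathbb C))\big)\cong H^{k+1}\big(B,A;\pi_k(SL_r(\mathbb C))\big).$$
These groups vanish by connectivity for $k\le2$, and by hypothesis for $k\ge3$. ∎

Below we write $X_r=\{z\in X\mid\operatorname{rank}N(z)\le r\}$.

### 6.2. Proof of Theorem 6.2

Necessity was noted in Subsection 3.2, and Example 6.1 gives the negative assertions. By Proposition 4.3, it remains to construct a $u$-section over $X$, symmetric in the real case.

If $P$ has rank at most one, or if $d=1$, then Lemma 6.4(i) applies to every cell. The section is obtained along the chain of Lemma 5.3.

Let $\mathbb K=\mathbb C$ and $d\le3$. We claim that $H^k(X_r;M)=0$ for all $r$ and all $k\ge3$. This is clear if $X_r=X$. Otherwise $X_r=\Sigma\cap X$, where $\Sigma$ is an algebraic set of complex dimension at most two. The intersections of $\Sigma$ with slightly larger open polydiscs are Stein spaces, and they form a basis of neighborhoods of $X_r$ in $\Sigma$. By Hamm's theorem [8], a Stein space of dimension $p$ has the homotopy type of a CW complex of dimension at most $p$. The claim follows from the continuity of Čech cohomology.

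The exact sequence of the pair now gives $H^k(X_r,X_{r-1};M)=0$ for $k\ge4$. Start with the $u$-section $0$ over $X_0=Z$, and apply Lemma 6.4(ii) for $r=1,\dots,m$. ∎

### 6.3. Proof of Theorem 6.3

We may assume $r_0\ge1$, since all three statements hold for $P=0$.

*(i) implies (ii) and (iii).* Let $C$ be a stable stabilizing controller and let $\varepsilon$ be the sign of $\det(D+CN)$ on $Q$. Then (ii) holds. By (6.1), at each point of $Q_1$ the real matrices giving a determinant of sign $\varepsilon$ form a convex set. So $U_\varepsilon$ is homotopic on $Q_1$ to $D+CN$. The latter is invertible on the contractible set $Q$, which gives (iii).

*(ii) implies (i).* The map in (ii) is a real $u$-section over $Q$. Put
$$B=\{z\in X\mid\operatorname{Im}z_1\ge0\},\qquad A=L_1\cup(B\cap X_{r_0-1}).$$
The set $L_1$ has real dimension three, and $X_{r_0-1}$ has real dimension at most two. Apply Lemma 6.4(i), in the order of Lemma 5.3, to the nonreal cells contained in $A$. This extends the section symmetrically over $A\cup A^*$.

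Both $B$ and $L_1$ are convex. So for $k\ge4$,
$$H^k(B,A;M)\cong H^{k-1}(A;M)\cong H^{k-1}(A,L_1;M)=0.$$
By Lemma 6.4(ii) the section extends over $B$. It is symmetric on $B\cap B^*=L_1$, and hence extends by symmetry to $X$. Proposition 4.3 gives (i).

*(iii) implies (ii), when $r_0\ne2$ or $m=2$.* Start with the admissible section $s=\varepsilon\lambda(N\operatorname{adj}D)^t$ over $Q_1$. If $r_0=1$, then $Q_1=Q$ and we are done. Otherwise $Q_1$ is a subgraph of the triangulation of $Q$, and $N$ has rank $r_0$ on every real 2-cell.

We use the following observation. On a real cell of rank $r$, the matrix $E_m+\iota(g)N$ acts as $g$ on the image of $V$ and as the identity on the complementary space $\ker(V'N)$. So it is conjugate to $\operatorname{diag}(g,E_{m-r})$ by a matrix which is continuous on the cell.

Extend $s$ over the remaining vertices, and then over the remaining edges one at a time. We maintain the property that $D+sN$ has winding number zero along every closed curve in the graph. A new edge has rank $r\ge2$, and $s$ extends over it because $G$ is connected. The edge adds at most one generator to the first homology of the graph, namely a cycle passing once through it. The map $\pi_1(GL_r^+(\mathbb R))\to\pi_1(GL_m^+(\mathbb R))$ is onto. So replacing $s$ by $s\diamond\iota(g)$, for a suitable loop $g$ supported inside the edge, makes the winding number of that cycle zero.

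Finally consider a 2-cell. On the circle $|x|=\theta$ write $\tilde s=c\diamond R$, so that
$$D+\tilde sN=(D+cN)(E_m+RN).$$
The first factor is invertible on the whole open cell, and $R$ is linearly homotopic to $\iota(\omega\tilde s)$. Hence the winding number of $D+sN$ around the cell is, up to sign, the image of $o(s)$ under
$$\pi_1(GL_{r_0}^+(\mathbb R))\to\pi_1(GL_m^+(\mathbb R)).$$
This map is injective when $r_0\ge3$ or $r_0=m=2$. Therefore $o(s)=0$, and $s$ extends over the cell by Proposition 5.4(i). We obtain an admissible section over $Q$, which is (ii). ∎

## 7. Concluding Remarks

For rational multidimensional plants, strong stabilizability is a topological property (Theorem 4.1), and it is decidable when the coefficients are algebraic (Theorem 5.1). Ying's condition on the reduced minors is the only obstruction for complex plants in at most three variables (Theorem 6.2). For real plants a second obstruction appears already in two variables (Theorem 6.3).

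The algorithm contains exhaustive searches, and we give no explicit bound on its running time or on the degree of the controller. The complexity of the problem remains open.

## References

[1] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[2] E. H. Brown, Finite computability of Postnikov complexes, *Ann. of Math.* 65 (1957), 1–20.

[3] M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek and U. Wagner, Extendability of continuous maps is undecidable, *Discrete Comput. Geom.* 51 (2014), 24–66.

[4] G. Corach and F. D. Suárez, Extension problems and stable rank in commutative Banach algebras, *Topology Appl.* 21 (1985), 1–8.

[5] M. Filakovský, P. Franek, U. Wagner and S. Zhechev, Computing simplicial representatives of homotopy group elements, *J. Appl. Comput. Topol.* 2 (2018); arXiv:1706.00380.

[6] F. Forstnerič and J. Prezelj, Oka's principle for holomorphic submersions with sprays, *Math. Ann.* 322 (2002), 633–666.

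[7] M. Gromov, Oka's principle for holomorphic sections of elliptic bundles, *J. Amer. Math. Soc.* 2 (1989), 851–897.

[8] H. A. Hamm, Zum Homotopietyp Steinscher Räume, *J. Reine Angew. Math.* 338 (1983), 121–135.

[9] Z. Lin, Feedback stabilizability of MIMO n-D linear systems, *Multidimens. Systems Signal Process.* 9 (1998), 149–172.

[10] Z. Lin, J. Q. Ying and L. Xu, An algebraic approach to strong stabilizability of linear nD MIMO systems, *IEEE Trans. Automat. Control* 47 (2002), 1510–1514.

[11] F. Manin, Rational homotopy type and computability, *Found. Comput. Math.* 23 (2023); arXiv:2007.10632.

[12] K. Mori, Elementary factors and reduced minors for linear systems over commutative rings, arXiv:math/0003064, 2000.

[13] A. Quadrat, Every internally stabilizable multidimensional system admits a doubly coprime factorization, *Proc. MTNS*, Leuven, 2004.

[14] S. Shankar, An obstruction to the simultaneous stabilization of two n-D plants, *Acta Appl. Math.* 36 (1994), 289–301.

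[15] C. C. Sims, *Computation with Finitely Presented Groups*, Cambridge University Press, 1994.

[16] M. C. Smith and K. P. Sondergeld, On the order of stable compensators, *Automatica* 22 (1986), 127–129.

[17] N. Steenrod, *The Topology of Fibre Bundles*, Princeton University Press, 1951.

[18] V. R. Sule, Feedback stabilization over commutative rings: the matrix case, *SIAM J. Control Optim.* 32 (1994), 1675–1695.

[19] Z. Szabó and J. Bokor, *Non-Euclidean Geometries in Modeling and Control*, Széchenyi University Press, 2015.

[20] M. Vidyasagar and N. Viswanadham, Algebraic design techniques for reliable stabilization, *IEEE Trans. Automat. Control* 27 (1982), 1085–1095.

[21] J. Q. Ying, Conditions for strong stabilizabilities of n-dimensional systems, *Multidimens. Systems Signal Process.* 9 (1998), 125–148.

[22] J. Q. Ying, On the strong stabilizability of MIMO n-dimensional linear systems, *SIAM J. Control Optim.* 38 (1999), 313–335.

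[23] J. Q. Ying, L. Xu and Z. Lin, A computational method for determining strong stabilizability of n-D systems, *J. Symbolic Comput.* 27 (1999), 479–499.

[24] D. C. Youla, J. J. Bongiorno and C. N. Lu, Single-loop feedback-stabilization of linear multivariable dynamical plants, *Automatica* 10 (1974), 159–173.
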